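# An asymptotically exact BER bound for ML sequence detection in identifiable ISI channels with stable data dependent Gauss-Markov noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Read channels in data storage are commonly described by intersymbol interference (ISI) and autoregressive Gaussian noise whose variance and filter both depend on the written data. Kumar, Ramamoorthy and Salapaka gave a flowgraph estimate of the bit error rate (BER) of the Viterbi detector when the filter is fixed. They supported its accuracy by simulation and left data dependent filters open.

We derive a transfer function bound that allows data dependent filters. We assume a uniformly stable noise recursion and two identifiability conditions, which hold for every nonzero linear ISI response. For each such channel, the bound equals the BER up to a relative error that decays exponentially in the signal-to-noise ratio (SNR). The same holds for the BER of the optimal bit detector. A version of the bound that uses matrices of order polynomial in the SNR is also asymptotically exact. An example shows that a data dependent filter can make the BER smaller than the classical $Q$-function expression by a fractional power of the SNR.

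## I. Introduction

Storage systems operate at error rates that are expensive to simulate, so accurate analytical bounds for their detectors are valuable. For linear ISI with white Gaussian noise, Forney [2] and Foschini [3] showed that at high SNR the BER of maximum likelihood (ML) sequence detection lies between two constant multiples of one $Q$-function. Verdú [4] sharpened the upper bound. Biglieri's pairwise state diagram [5] extends flowgraph bounds to nonlinear channels.

Media noise is correlated and depends on the data. Kavčić and Moura [6] derived the Viterbi detector for Gauss-Markov noise with data dependent variance and filter, and analyzed it by enumerating error events. Kumar, Ramamoorthy and Salapaka [1] observed that, when the filter is fixed, a Gallager bound on the pairwise error probability (PEP) factors over the branches of the pairwise state diagram. They asked whether the method extends to the general model. Their journal paper [7] again treats a class of these channels. The comparisons below refer to the formulas of [1].

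There are two obstacles to an accurate general bound. First, with a data dependent filter the two paths of an error event whiten the noise differently, and the PEP depends on the entire past of the input. Second, the best Gallager parameter differs from one event to another. In [1] it is optimized separately on each branch, but $\prod_k x_k\ge1$ does not imply $\prod_k x_k^{\rho_k}\ge1$. We show that the resulting expression can fall below the true BER. A single common parameter gives a valid bound, which can be exponentially loose.

*Main Contributions:* We allow both the variance and the filter to depend on the data. For any fixed channel satisfying the stability and identifiability conditions (A1)–(A3) of Section II, we prove the following.

1. The BER is at most a one-dimensional integral $U$ of a transfer function of the pairwise state diagram, which converges at high SNR (Theorem 1). The branch labels are integral operators. For a fixed filter they reduce to scalars, and $U$ is at most half of the bound of [1] with any common parameter.
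2. At high SNR, no detector has BER below $(1-e^{-\eta\,\mathrm{SNR}})U$, where $\eta>0$ depends on the channel (Theorem 2). So $U$ has the correct exponent and the correct prefactor.
3. An upper bound whose ratio to the BER tends to one can be computed with polynomially many matrices of order polynomial in the SNR (Theorem 3).

For a stable channel, (A2) and (A3) hold exactly when the union bound tends to zero. In particular, channels with spectral nulls are covered.

Several tools come from earlier work. Integrating a transfer function to evaluate a union bound exactly is known for fading channels [8]. Asymptotic exactness of the union bound is known for a fixed finite constellation in white noise, see [9]. Here the block length tends to infinity before the SNR does, and the covariance varies with the input. Our distance between two Gaussian laws goes back to Anderson and Bahadur [10]. Conditions (A2) and (A3) adapt the notions of diamond and magic word from symbolic dynamics [11].

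Section II describes the model and the detector. Section III derives the bounds, Section IV works out two examples, and Section V lists open questions. Technical estimates are proved in the Appendix.

## II. Channel model and Viterbi detector

We write $x_j^k=[x_j\dots x_k]^T$, and $Q$ for the standard Gaussian tail. The amplitude is $c\ge1$, so the SNR is proportional to $c^2$. The letter $C$ denotes positive constants that depend only on the channel, and on the parameter $\theta$ where it appears. The threshold implied by "large $c$" has the same dependence.

### A. Channel Model

The bits $a_1,\dots,a_N$ are independent and uniform, and all other $a_k$ are zero. Let $I\ge0$, $L\ge1$, $K=L+I$ and $M=2^K$. The channel is

$$z_k=c\,y_k+n_k,\qquad n_k=\bar b_k^Tn_{k-L}^{k-1}+\sigma_kw_k, \tag{1}$$

where the $w_k$ are i.i.d. standard Gaussian. The quantities $y_k$, $\bar b_k$ and $\sigma_k>0$ are arbitrary time-invariant functions of $a_{k-I}^k$. The noise vanishes for $k\le-L$, and the detector observes $z=z_{1-L}^{N+K}$. We assume throughout:

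**(A1)** There are $C_0\ge1$ and $0<\lambda<1$ such that, along every input sequence, any product of $m$ consecutive companion matrices of the recursion in (1) has norm at most $C_0\lambda^m$.

For a fixed filter this is ordinary stability. In general, $\max\|\bar b_k\|_1<1$ is sufficient.

Put $g_k=[-\bar b_k^T\ 1]^T/\sigma_k$. Given the block $a$, the output has a Gaussian density $f_a$ with mean $cy_a$ and covariance $\Sigma_a=(A_a^TA_a)^{-1}$. Here $A_a$ is the lower triangular matrix that maps the noise $n$ to $w$. For $k\ge1$, its row $k$ contains $g_k^T$ in columns $k-L,\dots,k$.

The matrix $A_a$ has at most $L+1$ nonzero diagonals, and $|(A_a^{-1})_{kj}|\le\sigma_jC_0\lambda^{k-j}$ for $k\ge j$. Summing the norms of the diagonals gives constants $0<\kappa\le\Lambda$ such that

$$\kappa\,\mathrm{Id}\preceq\Sigma_a\preceq\Lambda\,\mathrm{Id}\quad\text{for all }N,a. \tag{2}$$

We set $\chi=\Lambda/\kappa$.

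For $m\ge L$, let $R_m$ be the covariance of the last $L$ noise samples, given the input, after $m$ steps from rest. It depends on $m+I$ bits. It is a principal submatrix of $(A'^TA')^{-1}$, where $A'$ is an $m\times m$ diagonal block of some $A_a$. Since $A'^{-1}$ is the matching block of $A_a^{-1}$, the bounds (2) hold for $R_m$.

Starting earlier adds a term $\Phi R'\Phi^T$, where $\Phi$ is a product of $m$ companion matrices and $0\preceq R'\preceq\Lambda\,\mathrm{Id}$. For an infinite past, $R_m$ therefore increases to a limit $R$, and

$$\kappa\,\mathrm{Id}\preceq R_m\preceq R\preceq\Lambda\,\mathrm{Id},\qquad\|R-R_m\|\le\Lambda C_0^2\lambda^{2m}. \tag{3}$$

### B. Viterbi Detector

With the state $S_k=a_{k-K+1}^k$, the likelihood factors as $f_a(z)=f(z_{1-L}^0)\prod_{k=1}^{N+K}f_k$, where

$$f_k=f(z_k\mid z_{k-L}^{k-1},S_{k-1}^k)=\frac{1}{\sqrt{2\pi}\,\sigma_k}\exp\Big(-\tfrac12\big[g_k^T(z_{k-L}^k-cy_{k-L}^k)\big]^2\Big). \tag{4}$$

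The Viterbi detector maximizes this product. Let $P_b$ be the limit superior of its BER as $N\to\infty$. Let $P_b^*\le P_b$ be the limit inferior of the smallest BER of any detector.

The pairwise state diagram has vertices $(S,\hat S)$, where hats mark the competing path. A vertex is *good* if $S=\hat S$ and *bad* otherwise. An *error event* $\epsilon$ is a path of length $\ell\ge2$ with good endpoints and bad interior vertices. Let $\nu\le\ell$ be its number of bit errors. Its first branch carries a bit error and its last $K$ branches do not.

The identifiability conditions are as follows.

**(A2)** Every error event has a branch with $y_k\ne\hat y_k$.

**(A3)** There is a binary word $\mu$ with the following property. If a path enters only bad vertices and its transmitted bits spell $\mu$, then it has a branch with $(y_k,\sigma_k,\bar b_k)\ne(\hat y_k,\hat\sigma_k,\hat{\bar b}_k)$.

Appendix D verifies both conditions for every nonzero linear response.

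Finally, write $\|x\|_a=\|A_ax\|$ and define

$$d=\inf_{N,\ a\ne\hat a}\ \min_u\ \max\big(\|u-y_a\|_a,\ \|u-y_{\hat a}\|_{\hat a}\big). \tag{5}$$

By (2), the inner minimum is at least $\|y_a-y_{\hat a}\|/(2\sqrt\Lambda)$, so (A2) gives $d>0$. Flipping one bit and taking $u$ to be the midpoint gives $d\le d_1:=Y\sqrt{(I+1)/\kappa}$, where $Y=\max|y_k|$.

## III. Upper Bound on BER

### A. The Union Bound

Assume (A2). Write $\hat a\sim_ka$ if the two blocks differ in bit $k$ and their paths differ in exactly one error event.

Suppose the detector is wrong in bit $k$. Let $\hat a$ follow the detected path on the error event containing this bit, and follow $a$ elsewhere. Then $f_{\hat a}\ge f_a$, since otherwise removing that event would raise the likelihood of the detected path. Ties have probability zero by (A2), so the two PEPs of a pair add up to $\int\min(f_a,f_{\hat a})$. The BER of the block is therefore at most

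$$U_N=\frac1N\sum_{k=1}^N2^{-N-1}\sum_a\sum_{\hat a\sim_ka}\int\min(f_a,f_{\hat a}). \tag{6}$$

To let $N\to\infty$, let $p_S(x)$ be the stationary joint density of $S_0=S$ and $z_{1-L}^0=x$. It is $1/M$ times the average, over the infinite past, of Gaussian densities with mean $cy_{1-L}^0$ and covariance $R$. Let $p_S^{(j)}$ be the corresponding density at time $j$ of the block, where $0\le j<N$. Then

$$p_S^{(j)}\to p_S\ \text{ pointwise as }j\to\infty,\qquad p_S^{(j)}\le M\chi^{L/2}p_S. \tag{7}$$

The limit follows from (3). For the inequality, (3) shows that a Gaussian density with covariance $R_{j+L}$ is at most $\chi^{L/2}$ times the one with covariance $R$. Also, the $K$ zeros that precede the block have stationary probability $1/M$.

For an event $\epsilon$, put $F=\prod_{k=1}^\ell f_k$ and $\hat F=\prod_{k=1}^\ell\hat f_k$. The event can start at the times $0\le j\le N+K-\ell$, of which there are at most $N$. At time $j$ it contributes

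$$\frac{\nu\pi_j}{2N}\int p_{S_0}^{(j)}\min(F,\hat F)\,dz_{1-L}^\ell$$

to (6), where $\pi_j$ is the probability that the next $\ell$ transmitted bits are those of $\epsilon$. We have $\pi_j=2^{-\ell}$ when $j+\ell\le N$, and $\pi_j\le M2^{-\ell}$ always. Define

$$U=\frac12\sum_\epsilon2^{-\ell}\nu\,\omega(\epsilon),\qquad\omega(\epsilon)=\int p_{S_0}\min(F,\hat F)\,dz_{1-L}^\ell. \tag{8}$$

If $U$ is finite, then (7) and dominated convergence give $U_N\to U$. Hence $P_b\le U$ at every SNR.

### B. The Transfer Function

We start with a scalar product bound. Appendix A shows that if $a$ and $\hat a$ differ in the single event $\epsilon$, then

$$\int\sqrt{f_af_{\hat a}}\le D(\epsilon):=\prod_{k=1}^\ell\exp\Big(-\frac{c^2(y_k-\hat y_k)^2}{8\Lambda}-\frac{\kappa^2\|g_k-\hat g_k\|^2}{16\Lambda}\Big). \tag{9}$$

Averaging over the past and applying Fatou's lemma gives $\omega(\epsilon)\le\int p_{S_0}\sqrt{F\hat F}\le D(\epsilon)/M$.

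We abbreviate $\langle\psi\rangle=M^{-1}\sum_\epsilon2^{-\ell}\psi(\epsilon)$. Since $D$ is a product over branches, sums such as $\langle\nu D\rangle$ and $\langle\ell^2D^{1/2}\rangle$ are obtained by differentiating ordinary scalar transfer functions.

To control these sums, fix $\theta\in(0,1]$. Let $X_\ell$ be the sum of $D(\epsilon)^\theta$ over the events of length $\ell$ with a given transmitted path. Fix the initial state and the last $K$ bits of that path arbitrarily, and let its other bits be uniform. Appendix B shows that under (A2) and (A3) there is $\zeta=\zeta(\theta)<1$ such that

$$(\mathbb EX_\ell^2)^{1/2}\le C\zeta^\ell\qquad\text{for all }\ell\text{ and large }c. \tag{10}$$

In particular, the events of length $\ell$ contribute at most $C\zeta^\ell$ to $\langle D^\theta\rangle$.

We now evaluate $U$ itself. The Fourier transform of $e^{-|x|/2}$ gives

$$\min(F,\hat F)=\sqrt{F\hat F}\,e^{-|\ln(\hat F/F)|/2}=\frac1{2\pi}\int_{-\infty}^\infty\frac{F^{1/2-it}\hat F^{1/2+it}}{t^2+1/4}\,dt. \tag{11}$$

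For $0\le\operatorname{Re}\rho\le1$, assign to a branch with conditional densities $f,\hat f$ the operator

$$(W_\rho h)(x)=\int f(z\mid x)^{1-\rho}\hat f(z\mid x)^\rho\,h(x_2,\dots,x_L,z)\,dz \tag{12}$$

on bounded measurable functions on $\mathbb R^L$. Its norm is at most one by Hölder's inequality. The operator carries the last $L$ outputs from one branch to the next, so no common whitening filter is needed.

Label each branch by $\frac12W_\rho$. Let $V_{GB}$, $V_{BB}$ and $V_{BG}$ be the good-to-bad, bad-to-bad and bad-to-good blocks of the resulting matrix. Let $V'_{BB}$ keep only those entries of $V_{BB}$ that carry a bit error. Put

$$\mathfrak bh=\sum_S\int p_S\,(V_{GB}h)_{(S,S)},\qquad\mathfrak c=V_{BG}\mathbf 1,\qquad\Gamma=\sum_{m\ge0}V_{BB}^m.$$

With the series expanded term by term, the transfer function is

$$T(\rho):=\mathfrak b\,(\Gamma+\Gamma V'_{BB}\Gamma)\,\mathfrak c=\sum_\epsilon2^{-\ell}\nu\int p_{S_0}F^{1-\rho}\hat F^\rho. \tag{13}$$

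Indeed, $\Gamma$ counts each event once for its first bit error, and $\Gamma V'_{BB}\Gamma$ counts it once for each later error. If $T(1/2)<\infty$, the sum and the integrals converge absolutely on the line $\operatorname{Re}\rho=1/2$. Substituting (11) into (8) and applying Fubini's theorem proves our first result.

**Theorem 1.** *Assume (A1) and (A2). For every $c$ with $T(1/2)<\infty$,*

$$P_b\le U=\frac1{4\pi}\int_{-\infty}^\infty\frac{T(1/2+it)}{t^2+1/4}\,dt\le\frac12T(1/2)\le\frac12\langle\nu D\rangle. \tag{14}$$

*If (A3) also holds, all these quantities are finite for large $c$.*

When the filter is fixed, $W_\rho$ maps constants to constants. Completing the square shows that it may be replaced by the scalar

$$\frac{\sigma_k^\rho\hat\sigma_k^{1-\rho}}{\sqrt v}\exp\Big(-\frac{\rho(1-\rho)c^2\Delta_k^2}{2v}\Big), \tag{15}$$

where $v=(1-\rho)\hat\sigma_k^2+\rho\sigma_k^2$ and $\Delta_k=[-\bar b^T\ 1](y_{k-L}^k-\hat y_{k-L}^k)$. For real $\rho$ this is the label computed in [1], and $T(\rho)$ is the bound of [1] with a common parameter.

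Exchanging the two paths gives $T(\rho)=T(1-\rho)$. The arithmetic-geometric mean inequality then gives $T(\rho)\ge T(1/2)\ge2U$ for real $\rho$. In this case (14) uses matrices of the same order as [1].

### C. Tightness

Assume (A2) and (A3), and put $d_3^2=4\chi d^2/(4\chi-1)$. Appendix C shows that, for distinct blocks of any length,

$$\int\min(f_a,f_{a'})\le2Q(cd),\qquad\int\min(f_a,f_{a'},f_{a''})\le3Q(cd_3). \tag{16}$$

Since $d_3>d$, three blocks are confused with a strictly larger exponent than the closest two.

We first show that

$$\lim_{c\to\infty}c^{-2}\ln U=-d^2/2. \tag{17}$$

By (16) and Fatou's lemma, $M\omega(\epsilon)\le2Q(cd)$. Thus $U\le(2Q(cd))^{1-\theta}\langle\nu D^\theta\rangle$. Using (10) and letting $\theta\to0$ gives the upper bound in (17).

For the lower bound, let $d'>d$. Choose $a\ne\hat a$ and $u$ with $\|u-y_{\hat a}\|_{\hat a}\le\|u-y_a\|_a<d'$. The difference of the squared norms is a sum over the error events of the pair, so one of its terms is nonpositive. Keeping only that event $\epsilon$ in $\hat a$ preserves both inequalities. Integration over the unit ball about $cu$ now gives $\int\min(f_a,f_{\hat a})\ge e^{-c^2d'^2/2}$ for all sufficiently large $c$. By (7), this integral is at most $2^NM\chi^{L/2}\omega(\epsilon)$. As $N$ and $\epsilon$ do not depend on $c$, (17) follows.

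Next we bound the error of an arbitrary detector. Fix $k$ and let $G_b=\sum_{a:a_k=b}f_a$. The smallest error probability for bit $k$ is $2^{-N}\int\min(G_0,G_1)$.

For fixed $z$ and $\xi>0$, consider the graph with vertex set $\{a:f_a(z)>\xi\}$ and adjacency $\sim_k$. It is bipartite, with sides $a_k=0$ and $a_k=1$. Suppose it has $e_1(\xi)$ edges and $e_2(\xi)$ pairs of edges that share a vertex. Deleting one edge from each such pair leaves a matching, so each side has at least $e_1(\xi)-e_2(\xi)$ vertices. The size of side $b$, integrated over $\xi$, is $G_b(z)$. Therefore

$$\min(G_0,G_1)\ge\frac12\sum_a\sum_{\hat a\sim_ka}\min(f_a,f_{\hat a})-\sum_a\sum_{\{a',a''\}}\min(f_a,f_{a'},f_{a''}), \tag{18}$$

where the last sum is over pairs of distinct neighbors of $a$.

Multiply (18) by $2^{-N}$, integrate over $z$ and average over $k$. The first term becomes $U_N$. For the second, fix $\theta<1/2$. If $\epsilon'$ and $\epsilon''$ are the two events involved, (9) and (16) give

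$$\int\min(f_a,f_{a'},f_{a''})\le(3Q(cd_3))^{1-2\theta}D(\epsilon')^\theta D(\epsilon'')^\theta.$$

An event of length $\ell$ that contains bit $k$ has at most $\ell$ possible starting times. So Minkowski's inequality and (10) give

$$2^{-N}\sum_a\Big(\sum_{a'\sim_ka}D(\epsilon')^\theta\Big)^2\le\Big(\sum_\ell\ell\,C\zeta^\ell\Big)^2\le C,$$

uniformly in $N$ and $k$. Letting $N\to\infty$, we obtain

$$P_b^*\ge U-C\exp\big(-(1-2\theta)c^2d_3^2/2\big).$$

Finally, $d_3^2-d^2=d^2/(4\chi-1)$ is strictly greater than $d^2/(4\chi)$. Taking $\theta$ small and using (17) proves the main result.

**Theorem 2.** *Assume (A1)–(A3), and let $\eta=d^2/(8\chi)>0$. For large $c$,*

$$\big(1-e^{-\eta c^2}\big)U\le P_b^*\le P_b\le U. \tag{19}$$

*Moreover, $c^{-2}\ln P_b\to-d^2/2$ as $c\to\infty$.*

### D. Evaluation with Finite Matrices

We now replace the operators by matrices and the integral by a finite sum, while keeping an upper bound. Let $H=c(Y+2d_1\sqrt\Lambda)$. Divide $[-H,H]$ into $q$ equal intervals, and call products of these intervals *cells*. Put $\tau=L(4H^2/\kappa+1)/q$.

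Let $m\ge L$ be the least integer with $\Lambda C_0^2\lambda^{2m}\le\kappa/q$. Let $\tilde p_S$ be $p_S$ with $R$ replaced by $R_m$. It is a mixture of at most $2^{m+I}\le Cq^C$ Gaussian densities. Define functions that are constant on each cell by

$$p_S^+=e^\tau\tilde p_S(\text{center}),\qquad f^+=\exp\big(\tau\lceil\tau^{-1}\ln f(\text{center})\rceil+\tau\big).$$

On $[-H,H]$ we have $|z_k-cy_k|\le2H$, and each coordinate is within $H/q$ of its center. Since $\|g_k\|^2\le1/\kappa$, moving to the center changes $\ln f$ by at most $2(L+1)H^2/(\kappa q)\le\tau$.

For a Gaussian component of $p_S$, moving to the center changes the logarithm by at most $2LH^2/(\kappa q)$. By (3), replacing $R$ with $R_m$ changes it by at most a further $2LH^2/(\kappa q)+L/(2q)$. Hence, on all cells,

$$p_S\le p_S^+\le e^{2\tau}p_S,\qquad f\le f^+\le e^{3\tau}f. \tag{20}$$

Define $T^+$ by (12) and (13), using $p^+$, $f^+$ and $\hat f^+$ and integrating over $[-H,H]$. The labels now act on functions that are constant on cells, so they are matrices of order $q^L$.

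At $\rho=1/2$, each pair consisting of a bad vertex and a cell lies on a path of positive weight from $\mathfrak b$ to $\mathfrak c$. Thus $T^+(1/2)<\infty$ forces $V_{BB}$ to have spectral radius below one. By entrywise domination, $\Gamma$ is then the ordinary inverse $(\mathrm{Id}-V_{BB})^{-1}$ on the whole line $\operatorname{Re}\rho=1/2$.

Let $\phi_s$ be the discrete Fourier coefficients defined by

$$\phi(j):=e^{-\tau\operatorname{dist}(j,\,q^2\mathbb Z)/2}=\sum_{s=0}^{q^2-1}\phi_se^{2\pi ijs/q^2},\qquad j\in\mathbb Z.$$

The finite form of the bound is

$$U_q=\frac12\sum_{s=0}^{q^2-1}\phi_s\,T^+\Big(\frac12+\frac{2\pi is}{q^2\tau}\Big)+e^{-c^2d_1^2}\langle\ell^2D^{1/2}\rangle. \tag{21}$$

We check that $U\le U_q$. The number $j=\tau^{-1}\ln(\hat F^+/F^+)$ is an integer, so the first term of (21) equals

$$\frac12\sum_\epsilon2^{-\ell}\nu\int_{[-H,H]^{\ell+L}}p_{S_0}^+\sqrt{F^+\hat F^+}\,\phi(j).$$

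Here $\sqrt{F^+\hat F^+}\,\phi(j)\ge\min(F^+,\hat F^+)$, with equality when $|j|\le q^2/2$. By (20), this term bounds the part of $U$ in which all samples lie in $[-H,H]$.

A given sample leaves $[-H,H]$ with probability at most $2Q(2cd_1)\le e^{-2c^2d_1^2}$. Since $\ell+L\le2\ell$, the remaining part of $M\omega(\epsilon)$ is at most

$$\min\big(2\ell e^{-2c^2d_1^2},\,D(\epsilon)\big)\le e^{-c^2d_1^2}\sqrt{2\ell D(\epsilon)}.$$

The second term of (21) bounds the total contribution of these parts.

It remains to estimate the loss. Let $c$ be large and $q\ge c^4$, so that $\tau\le Cc^2/q$ is small. Take $\zeta$ from (10) with $\theta=1$, and fix $\tau_0>0$ with $\zeta e^{\tau_0}<1$. We may assume $4\tau\le\tau_0$.

By (4) and (20), $|j|\le Cq\ell$. So the equality case above holds for every event with $\ell\le q/C$. By (20) and Jensen's inequality, these events contribute at most

$$\frac12\sum_\epsilon2^{-\ell}\nu\,\omega\,e^{4\tau\ell}\le U\Big(\frac{\langle\nu De^{\tau_0\ell}\rangle}{2U}\Big)^{4\tau/\tau_0}\le Ue^{Cc^4/q},$$

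where the last step uses (10) and (17).

Since $\phi\le1$, the longer events contribute at most $C\sum_{\ell>q/C}\ell(\zeta e^{\tau_0})^\ell$, which is below $e^{-c^2d^2}$ for large $c$. The last term of (21) is at most $Ce^{-c^2d^2}$, by (10) and $d\le d_1$. The same estimates show that $T^+(1/2)$ is finite. Together with Theorem 2, this gives the following.

**Theorem 3.** *Assume (A1)–(A3). Whenever $T^+(1/2)$ and $\langle\ell^2D^{1/2}\rangle$ are finite, $P_b\le U_q$. For large $c$ and every integer $q\ge c^4$, both are finite and*

$$P_b\le U_q\le\big(1+Cc^4/q+Ce^{-\eta c^2}\big)P_b.$$

Evaluating $U_q$ takes $q^2+1$ inversions of matrices of order less than $M^2q^L$. With $q=\lceil c^5\rceil$, the ratio $U_q/P_b$ tends to one.

## IV. Examples

Both examples have $I=0$, $L=1$ and $y_k=a_k$, and satisfy (A1)–(A3). An error event is a run of bit errors followed by one correct bit.

### A. A Fixed Filter

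Let $\bar b=1/2$ and $\sigma_k=1+a_k$. This channel belongs to the class of [1].

For real $\rho$, the prefactor in (15) is at most one, and $\max_\rho\rho(1-\rho)/v=(\sigma_k+\hat\sigma_k)^{-2}$. The first branch of an event has $|\Delta_k|=1$ and variances $1$ and $4$. The last has $|\Delta_k|=1/2$ and a common variance of at most $4$. Every other branch has $|\Delta_k|\ge1/2$. Optimizing branch by branch, as in [1], therefore gives an expression that is

$$O\big(e^{-(1/9+1/64)c^2/2}\big),\qquad\text{where }\tfrac19+\tfrac1{64}>0.1267.$$

Now take $a=(0,1)$ and $\hat a=(1,1)$. Choose $u$ with $u_0=0$ and $u_k-u_{k-1}/2=0.32,\ 0.7,\ -0.5$ for $k=1,2,3$. The squared norms in (5) are $0.1249$ and $0.1256$, so $d^2\le0.1256$. By Theorem 2, the branchwise expression is smaller than the true BER for large $c$.

For a common parameter, the same event gives

$$T(\rho)\ge T(1/2)\ge C^{-1}e^{-(1/10+1/64)c^2/2}.$$

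On the other hand, we may bound each $\omega(\epsilon)$ using the value $\rho\in\{1/3,2/3\}$ that is optimal for its first branch. This gives $P_b\le U=O(e^{-(1/9+1/72)c^2/2})$. Since $1/9+1/72>1/10+1/64$, every common parameter overestimates the BER by an exponentially growing factor.

### B. A Data Dependent Filter

Let $\sigma_k=1$ and $\bar b_k=\beta a_k$, with $0<\beta\le1/4$. We may take $\Lambda=16/9$. By (9), events with $\nu\ge2$ contribute $O(e^{-9c^2/64})=o(Q(c/2))$ to $U$.

For a single error at time $1$, condition on $n_0$ and $a_2$. The conditional means differ by $c+\beta n_0$ at time $1$ and by $\beta ca_2$ at time $2$. Single errors thus contribute

$$\frac12\sum_{a_2\in\{0,1\}}\mathbb E\,Q\Big(\tfrac12\sqrt{(c+\beta n_0)^2+\beta^2c^2a_2}\Big).$$

The term with $a_2=1$ is at most $e^{-\beta^2c^2/8}$ times the term with $a_2=0$. In the latter, replacing $|c+\beta n_0|$ by $c+\beta n_0$ changes the expectation by at most $P(\beta n_0<-c)\le Q(3c)$.

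With probability $2^{-r-1}$ the past ends in exactly $r$ ones, and then $n_0$ has variance $1+\beta^2+\dots+\beta^{2r}$. Put $v_\infty=4+\beta^2/(1-\beta^2)$ and $v_r=v_\infty-\beta^{2r+4}/(1-\beta^2)$. Theorem 2 gives

$$P_b=(1+o(1))\sum_{r\ge0}2^{-r-2}\,Q\big(c/\sqrt{v_r}\big).$$

The ratio $Q(c/\sqrt{v_r})/Q(c/\sqrt{v_\infty})$ lies between $C^{-1}e^{-Cc^2\beta^{2r}}$ and $Ce^{-c^2\beta^{2r}/C}$. Let $r_0=\lceil\ln c/\ln(1/\beta)\rceil$. After division by $Q(c/\sqrt{v_\infty})$, the terms with $r\ge r_0$ sum to $\Theta(2^{-r_0})$. The other terms sum to at most $C2^{-r_0}\sum_{i\ge1}2^i\exp(-\beta^{2-2i}/C)=O(2^{-r_0})$. Hence $d=v_\infty^{-1/2}$ and

$$P_b=\Theta\big(c^{-\ln2/\ln(1/\beta)}\,Q(cd)\big).$$

For $\beta=1/4$ this is $\Theta(c^{-1/2}Q(cd))$. No constant multiple of $Q(cd)$ is a lower bound at high SNR, in contrast with the white noise case [2], [3]. The dominant errors follow a run of about $r_0$ ones, and this length grows with the SNR.

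## V. Conclusions and future work

We extended the pairwise state diagram method to Gauss-Markov noise with a data dependent filter. Under (A1)–(A3), the resulting bound determines the high-SNR BER of the Viterbi detector and of the optimal bit detector, with an exponentially small relative error. Its finite matrix form remains asymptotically exact.

We have not estimated the SNR at which (19) begins to hold. The grid of Theorem 3 was chosen for a short proof, and its size is exponential in $L$, so smaller representations of the operators (12) would be useful in practice. Noise recursions that are stable only on average also remain open.

## Appendix

### A. Proof of (9)

Write $A,\Sigma$ and $\hat A,\hat\Sigma$ for the matrices of $a$ and $\hat a$. Let $\delta=y_a-y_{\hat a}$, and let $t_i$ be the singular values of $J=\hat AA^{-1}$. Gaussian integration gives

$$\int\sqrt{f_af_{\hat a}}=\exp\Big(-\frac{c^2}4\delta^T(\Sigma+\hat\Sigma)^{-1}\delta\Big)\prod_i(1+x_i)^{-1/4},\qquad x_i=\frac{(t_i-t_i^{-1})^2}4.$$

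The first factor is at most $\exp(-c^2\|\delta\|^2/(8\Lambda))$.

By (2), $t_i^2\in[\chi^{-1},\chi]$. Hence $1+x_i\le\chi$ and $\ln(1+x_i)\ge x_i/\chi$. The matrix $J$ is triangular with positive diagonal, so $\prod_it_i=\prod_kJ_{kk}$. Using $\ln x\le x-1$ twice,

$$4\sum_ix_i\ge\sum_i(t_i^2-1-2\ln t_i)=\|J\|_F^2-\sum_k(1+2\ln J_{kk})\ge\|J-\mathrm{Id}\|_F^2.$$

Finally, $\|J-\mathrm{Id}\|_F^2=\|(\hat A-A)A^{-1}\|_F^2\ge\kappa\sum_k\|g_k-\hat g_k\|^2$. Combining these estimates gives (9). ∎

### B. Proof of (10)

The pair $(\sigma_k,\bar b_k)$ is determined by $g_k$, and there are finitely many branches. So there is $\alpha>0$ such that a factor in (9) is at most $e^{-\alpha c^2}$ when $y_k\ne\hat y_k$, and at most $e^{-\alpha}$ when any of the three parameters differs.

Split the first $\ell-K$ transmitted bits into $\lfloor(\ell-K)/|\mu|\rfloor$ disjoint words of length $|\mu|$, discarding any remainder. Let $O$ be the number of these words that equal $\mu$. Let $j(\epsilon)$ be the number of branches with $y_k\ne\hat y_k$. By (A3), at least $O$ branches have unequal parameters, so

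$$D(\epsilon)\le e^{-\alpha O}e^{-\alpha(c^2-1)j(\epsilon)}.$$

By (A2), two state paths with the same endpoints and the same noiseless outputs coincide. Given the transmitted path, an event is therefore determined by $\hat y_1^\ell$. Each $\hat y_k$ has at most $2^{I+1}$ possible values, so

$$X_\ell\le e^{-\theta\alpha O}\big(1+2^{I+1}e^{-\theta\alpha(c^2-1)}\big)^\ell.$$

The words are independent, which gives

$$\mathbb Ee^{-2\theta\alpha O}=\big(1-2^{-|\mu|}(1-e^{-2\theta\alpha})\big)^{\lfloor(\ell-K)/|\mu|\rfloor}.$$

This decays in $\ell$ at an exponential rate independent of $c$. The base $1+2^{I+1}e^{-\theta\alpha(c^2-1)}$ tends to one as $c\to\infty$, and (10) follows. ∎

### C. Proof of (16)

Index the $h\in\{2,3\}$ distinct blocks by $i$, with means $cy^{(i)}$, covariances $\Sigma_i$ and densities $f^{(i)}$. Put $\mathcal B_i=\{u:\|u-y^{(i)}\|_i\le r\}$.

Suppose these ellipsoids have no common point. Then the compact convex set $\prod_i\mathcal B_i$ is strictly separated from the diagonal subspace. So there are vectors $v_i$ with $\sum_iv_i=0$ and $\sum_im_i<0$, where

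$$m_i=\max_{u\in\mathcal B_i}v_i^Tu=v_i^Ty^{(i)}+r\sqrt{v_i^T\Sigma_iv_i}.$$

Every $z$ therefore satisfies $v_i^Tz>cm_i$ for some $i$. Under $f^{(i)}$, that inequality has probability at most $Q(cr)$. Hence $\int\min_if^{(i)}\le hQ(cr)$.

For $h=2$, this applies to every $r<d$ by (5). For $h=3$, it suffices to show that a common point $u$ forces $r\ge d_3$.

Let $r_i=\|u-y^{(i)}\|_i\le r$. By (2), we can write $\Sigma_i^{-1}(u-y^{(i)})=\gamma_ie_i$ with $e_i$ a unit vector and $\gamma_i\ge r_i/\sqrt\Lambda$. Since $\|e_1+e_2+e_3\|^2\ge0$, two of these vectors, say $e_1$ and $e_2$, have inner product at least $-1/2$. Their unit bisector $e$ satisfies $e^Te_i\ge1/2$ for $i=1,2$. With $t=r\kappa/(2\sqrt\Lambda)$ we obtain, for $i=1,2$,

$$\|u-te-y^{(i)}\|_i^2\le r_i^2-\frac{rr_i}{2\chi}+\frac{r^2}{4\chi}\le r^2\Big(1-\frac1{4\chi}\Big).$$

The last inequality holds at $r_i=0$ and $r_i=r$, and hence in between by convexity. By (5), $d^2\le r^2(1-1/(4\chi))$, that is, $r\ge d_3$. ∎

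### D. The Conditions (A2) and (A3)

*Linear responses.* Let $y_k=\sum_{i=0}^Ih_ia_{k-i}$, and let $h_{i_0}$ be the first nonzero tap. The outputs differ $i_0$ steps after the first bit error of an event, which gives (A2).

Consider a path of length $\ell$ that has equal outputs and enters only bad vertices. The errors $a_k-\hat a_k$ for $1\le k\le\ell-i_0$ are determined recursively by the $I$ errors that precede the path. So there are at most $3^{2I}$ error patterns on $1,\dots,\ell$. Each has at least $\lfloor\ell/K\rfloor$ nonzero entries, and a nonzero entry determines $a_k$. Such paths therefore spell at most $3^{2I}2^{\ell-\lfloor\ell/K\rfloor}$ words. For large $\ell$ some word is missed, which gives (A3).

*Necessity.* Under (A2) and (A3), $U\to0$ by (17). If (A2) fails, some event has equal noiseless outputs. Subtracting $cy_k$ from each sample shows that its $\omega(\epsilon)$ is positive and independent of $c$. So $U$ does not tend to zero.

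If (A3) fails, every word of every length $\ell$ is spelled by a path with equal parameters that enters only bad vertices. Adding at most $K$ branches at each end completes this path to an error event. Each event arises from at most $K+1$ words of length $\ell$.

For such an event, the conditional densities (4) differ on at most $2K+L$ branches. By the chain rule and (3), the relative entropy $\mathcal D$ between $Mp_{S_0}F$ and $Mp_{S_0}\hat F$ is bounded independently of $\ell$ and of the word. The Bretagnolle–Huber inequality [12, Lemma 2.6] states that two probability densities with relative entropy $\mathcal D$ satisfy $\int\min(f,\hat f)\ge\frac12e^{-\mathcal D}$. So the events with lengths in $[\ell,\ell+2K]$ contribute to (8) at least a positive amount that does not depend on $\ell$. Hence $U=\infty$ for every $c$. ∎

## References

[1] N. Kumar, A. Ramamoorthy and M. Salapaka, "Performance evaluation for ML sequence detection in ISI channels with Gauss Markov noise," arXiv:1006.5036, 2010.

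[2] G. D. Forney, Jr., "Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 18, pp. 363–378, 1972.

[3] G. J. Foschini, "Performance bound for maximum-likelihood reception of digital data," *IEEE Trans. Inf. Theory*, vol. 21, pp. 47–50, 1975.

[4] S. Verdú, "Maximum likelihood sequence detection for intersymbol interference channels: A new upper bound on error probability," *IEEE Trans. Inf. Theory*, vol. 33, pp. 62–68, 1987.

[5] E. Biglieri, "High-level modulation and coding for nonlinear satellite channels," *IEEE Trans. Commun.*, vol. 32, pp. 616–626, 1984.

[6] A. Kavčić and J. M. F. Moura, "The Viterbi algorithm and Markov noise memory," *IEEE Trans. Inf. Theory*, vol. 46, pp. 291–301, 2000.

[7] N. Kumar, A. Ramamoorthy and M. V. Salapaka, "Error analysis for ML sequence detection in ISI channels with Gauss Markov noise," *IEEE Trans. Signal Process.*, vol. 61, pp. 3647–3652, 2013.

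[8] C. Tellambura, "Evaluation of the exact union bound for trellis-coded modulations over fading channels," *IEEE Trans. Commun.*, vol. 44, pp. 1693–1699, 1996.

[9] A. Alvarado, E. Agrell and F. Brännström, "Asymptotic comparison of ML and MAP detectors for multidimensional constellations," arXiv:1607.01818, 2016.

[10] T. W. Anderson and R. R. Bahadur, "Classification into two multivariate normal distributions with different covariance matrices," *Ann. Math. Statist.*, vol. 33, pp. 420–431, 1962.

[11] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
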